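\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Exit}{\textsc{Exit}}

\title{Decentralized Constrained Min-Max Learning without Concavity\\ Has Exponential Communication Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents can solve a constrained nonconvex-strongly-concave min-max problem in polynomially many communication rounds. We determine how much communication is needed once concavity is dropped. For smooth objectives on a product of two $d$-dimensional unit balls, two agents need $(1/\epsilon)^{\Theta(d)}$ bits to find an $\epsilon$-stationary point. This holds for all $\epsilon$ below an absolute constant and all $d$ above one. Up to a constant factor in the exponent, it is therefore optimal to transmit a table of an entire local objective. The lower bound allows unlimited local computation, shared randomness and quantum messages. It holds already for $g(x)+\ip{x}{y}-h(y)$, where one agent knows $g$ and the other knows $h$. On any connected network whose local objectives differ by $\zeta$, the worst-case traffic across a balanced cut is at least $(\zeta/\epsilon)^{\Omega(d)}$ bits, and a tabulation protocol has an exponent of the same order. A single agent reaches accuracy $3\zeta$ unaided, so subexponential communication improves the worst-case accuracy by at most a constant factor.
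\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized learning, agents that hold separate datasets train a common model by exchanging messages with their neighbors. Adversarial training, fairness constraints and policy evaluation lead to tasks of the form $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y)$, where $F$ is the average of the local objectives. Links are usually much slower than processors, so a basic question is how much the agents must communicate.

For nonconvex-strongly-concave (NCX-SCV) objectives the answer is polynomial. Liu, Zhang, Lu and Liu \cite{precision} proposed the $\mathsf{PRECISION}$ algorithm for this class, with constraints on both variables and a reported complexity of $\mathcal O(\epsilon^{-2})$ rounds. They named two directions for further work: nonconvex-nonconcave (NCX-NCV) objectives, and compressed messages. The NCX-NCV case is the one that arises when both players are neural networks. Polynomial guarantees for it \cite{dposg,dppsp} assume additional structure, such as a solution of the Minty variational inequality. This leaves the following question.

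\begin{quote}
\emph{How much communication is needed to find a stationary point of a smooth, constrained NCX-NCV problem, if the agents may compute and compress in any way they like?}
\end{quote}

Three difficulties stand in the way. First, centralized hardness does not imply that communication is needed. Bernasconi et al.\ \cite{bcch} recently proved an exponential lower bound on the number of gradient queries. However, two agents with the same objective need no help from each other, no matter how hard that objective is. Second, known communication lower bounds for fixed points use arbitrary vector fields, while a min-max field is the gradient of a single function up to signs. The usual construction pushes the search along an exponentially long path, and a bounded function cannot decrease at a steady rate along such a path. Third, the path must be hidden from both agents, although the global objective is just the sum of what they know.

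We overcome these difficulties and obtain the following results.
\begin{itemize}
\item Two agents need $(1/\epsilon)^{\Omega(d)}$ bits, already at constant accuracy (Theorem~\ref{thm:main}), and $(1/\epsilon)^{\mathcal O(d)}$ bits suffice. There is no span condition, oracle model or restriction on the messages. To our knowledge, this is the first superpolynomial communication lower bound for smooth min-max problems at constant or inverse-polynomial accuracy.
\item The hard objectives have the form $g(x)+\ip xy-h(y)$. Thus the coupling can be public and bilinear, with one agent holding all of the nonconvexity and the other all of the nonconcavity. The curvature of $g$ and $h$ need only barely exceed the strength of the coupling.
\item On any connected network with heterogeneity $\zeta$, the relevant quantity is $(\zeta/\epsilon)^{\Theta(d)}$ (Theorem~\ref{thm:net}). The lower bound holds even if every local objective is strongly concave in $y$ or strongly convex in $x$, with condition number at most four.
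\end{itemize}

Section~\ref{sec:prelim} sets up the model and reviews earlier work. Section~\ref{sec:approach} describes the protocol and the hard instances, and states the results. Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices. The only external lower bounds they use are those for set disjointness.

\section{Preliminaries and related work}\label{sec:prelim}

\subsection{Preliminaries of Decentralized Min-Max Optimization}

\textbf{1) Network Formulation:}
Let $\mathcal G=(\mathcal N,\mathcal L)$ be a connected undirected graph on $m\ge2$ agents. Norms are Euclidean, and $\Bb^d$ is the unit ball of $\R^d$. Agent $i$ knows a function $F_i$, and the common task is
\begin{equation}\label{eq:problem}
\min_{x\in\Bb^d}\ \max_{y\in\Bb^d}\ F(x,y),\qquad F=\frac1m\sum_{i=1}^mF_i .
\end{equation}
For a vector $V$ and a point $z$ of a compact convex set $\Zc$, put
\[
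\gap(V,z)=\max_{z'\in\Zc}\ip{V}{z-z'} .
\]
The set $\Zc$ is always the domain of the variable in question. The gap is nonnegative and positively homogeneous in $V$. On a product of sets it is the sum of the gaps of the blocks. Also,
\begin{equation}\label{eq:gaplip}
|\gap(V,z)-\gap(V',z')|\le\operatorname{diam}(\Zc)\,\|V-V'\|+\|V'\|\,\|z-z'\| .
\end{equation}
For a min-max objective $f$, write $V_f=(\nabla_xf,-\nabla_yf)$ and $\gap_f(z)=\gap(V_f(z),z)$.

\begin{defn}[Stationarity]
A feasible point $z=(x,y)$ is $\epsilon$-stationary for $f$ if $\gap_f(z)\le\epsilon$.
\end{defn}

A $0$-stationary point always exists, by Brouwer's theorem applied to $z\mapsto\Pi_\Zc(z-V_f(z))$, where $\Pi_\Zc$ is the projection. The choice of criterion matters little. For Problem~\eqref{eq:problem} with $\|\nabla F\|\le1$, the length $\mathfrak r$ of this projected step satisfies $\mathfrak r^2\le\gap_F\le4\mathfrak r$. Our lower bounds therefore also apply to making $\mathfrak r$ small.

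\begin{defn}[Communication Complexity]
In a protocol, each agent has complete knowledge of its own input, unlimited computing power and access to shared random coins. Agents send bits along the links. Whose turn it is on a link is determined by the coins and the earlier traffic on that link, so silence carries no information. A protocol finds an $\epsilon$-stationary point if, on every admissible input, a designated agent outputs one with probability at least $2/3$. Bits are counted in the worst case.
\end{defn}

Some limit on precision is necessary, because one real number can encode a whole objective. Counting bits imposes no other limit.

\medskip\noindent
\textbf{2) Motivating Examples:}
\begin{itemize}
\item \emph{Distributed adversarial training.} Each $F_i$ is the empirical loss of a generator $x$ and a discriminator $y$ on local data. The model covers local epochs, gradient tracking, variance reduction, second-order steps, exact local solves and every form of compression.
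\item \emph{Players with private costs.} One agent chooses $x$ and pays $g(x)+\ip xy$. The other chooses $y$ and earns $\ip xy-h(y)$. Each knows only its own payoff. As in \cite{hm}, learning dynamics whose actions have finite precision form a protocol, so a communication lower bound also bounds their convergence time.
\end{itemize}

\subsection{Related Work}

\textbf{1) Centralized NCX-NCV Min-Max Optimization:}
Daskalakis, Skoulakis and Zampetakis \cite{dsz} proved PPAD-hardness and an exponential query lower bound when the constraints couple the two players. For product constraints, Bernasconi and Castiglioni \cite{bc} proved PPAD-hardness. The closest work to ours is by Bernasconi, Castiglioni, Celli and Hollender \cite{bcch}, who showed that $2^{d^{\Omega(1)}}$ queries are needed on the cube at accuracy $1/\mathrm{poly}(d)$. The same authors later treated quadratic objectives \cite{quad}. A quadratic can be transmitted with $\widetilde{\mathcal O}(d^2)$ bits, which again shows that computation and communication are different obstacles.

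We take two ideas from this line of work. One is to encode a vector field $G$ by a function such as $\ip{G(x)}{x-y}$ \cite{dsz}. The other is to place such a function inside a second hard instance and add multiples of $\|x-y\|^2$ with a range of weights \cite{bc,bcch}. Those papers use polynomially many copies of the inner function. We use a single copy and sweep its weight periodically, which keeps all losses independent of the dimension.

\medskip\noindent
\textbf{2) Decentralized Min-Max Optimization:}
Besides \cite{precision}, methods for NCX-SCV problems include \cite{dream,vrlm}. The NCX-NCV methods DPOSG \cite{dposg} and DPPSP \cite{dppsp} rely on Minty-type conditions. Our results do not concern rates under such conditions. They show that some assumption beyond smoothness is necessary.

\medskip\noindent
\textbf{3) Communication Complexity of Fixed Points and Equilibria:}
The study of bits in convex optimization goes back to Tsitsiklis and Luo \cite{tl}. Exponential communication lower bounds are known for Brouwer fixed points \cite{rw,gkp} and for approximate Nash equilibria of general games with many players \cite{br}. They build on the path construction of Hirsch, Papadimitriou and Vavasis \cite{hpv} and its Euclidean version \cite{rub}, and so do our tubes. Lower bounds for potential games \cite{brpot} require exponentially fine accuracy, since descent on the potential succeeds otherwise.

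Our discrete problem is a variant of the lifted end-of-line problem of G\"o\"os and Rubinstein \cite{gr}. Its analysis adapts their argument, using the gadget of G\"o\"os and Pitassi \cite{gp} and a planted solution in the manner of Raz and Wigderson \cite{razw}. Carrying local input data in auxiliary variables follows \cite{br}. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\caption{Bounds for constrained min-max problems and for fixed points. Accuracy criteria follow the cited papers.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Problem & Resource & Bound\\
\midrule
\cite{precision} & NCX-SCV & rounds & $\mathcal O(\epsilon^{-2})$\\
\cite{dposg,dppsp} & NCX-NCV, Minty condition & rounds & $\mathrm{poly}(1/\epsilon)$\\
\cite{bcch} & NCX-NCV, one machine & queries & $2^{d^{\Omega(1)}}$ at $\epsilon=1/\mathrm{poly}(d)$\\
\cite{gkp} & general fixed points & bits & $2^{\Omega(d)}$\\
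\textbf{This paper} & NCX-NCV, even with bilinear coupling & bits & $(1/\epsilon)^{\Theta(d)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Solution Approach}\label{sec:approach}

\subsection{The Tabulation Protocol}\label{sec:protocol}

Let $\zeta$ bound the differences between local objectives, as in Assumption~\ref{as:het} below. Fix a spanning tree rooted at agent 1 and a net of $\Bb^d\times\Bb^d$ with mesh $\epsilon/(24\zeta)$.
\begin{itemize}
\item \emph{Step 1 (Tabulation):} At each net point, agent $i$ rounds each coordinate of $\nabla F_i/\Delta$ to the nearest integer, where $\Delta=\epsilon/(24\sqrt d)$.
\item \emph{Step 2 (Aggregation):} The tables are summed up the tree, modulo $Q=2m\lceil\zeta/\Delta+1\rceil+1$.
\item \emph{Step 3 (Local Solution):} Agent 1 decodes the sum and estimates $\nabla(F-F_1)$ at each point by its estimate at the nearest net point. It selects a point with estimated gap at most $\epsilon/4$ and broadcasts a feasible point within distance $\epsilon/8$ of it.
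\end{itemize}

\subsection{The Hard Instances}

The lower bound is built in four steps, which we outline here.
\begin{itemize}
\item \emph{Step 1 (A Hidden Line):} The inputs of the two agents jointly mark a long path in a public graph of bounded degree. Finding where a marked path ends requires communication polynomial in the size of the graph.
\item \emph{Step 2 (Tubes):} A graph of size $(1/\epsilon)^{\Omega(d)}$ is embedded in a ball. A vector field $G$, which is not a gradient, runs along a tube around the path. It has approximate solutions only at the ends.
\item \emph{Step 3 (An Endless Staircase):} Consider
\begin{equation}\label{eq:H}
H_t(x,y)=\ip{G(x)}{x-y}+t\|x-y\|^2 .
\end{equation}
At stationary points, $H_t\ge0$ when $t=0$ and $H_t\le0$ when $t$ is large. Yet $\partial_tH_t=\|x-y\|^2$ is bounded away from zero at each stationary point that does not reveal an end. This yields a function that is \emph{periodic} in a phase variable, but whose slope in that variable is at least one at all such points. Using the position along the tube as the phase gives a bounded objective that pushes along the entire path.
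\item \emph{Step 4 (Splitting):} This objective is an inner product of two maps with $\mathcal O(1)$ coordinates, one known to each agent. Auxiliary variables turn the inner product into a sum, and penalized copies of the variables make the coupling bilinear.
\end{itemize}

\subsection{Theoretical Results}

We normalize the local objectives as follows.

\begin{assum}[Smoothness]\label{as:smooth}
On $\Bb^d\times\Bb^d$, each $\nabla F_i$ is $1$-Lipschitz and has norm at most $1$.
\end{assum}

\begin{assum}[Heterogeneity]\label{as:het}
For some $\zeta\in(0,2]$, each $\nabla(F_i-F_{i'})$ is $\zeta$-Lipschitz and has norm at most $\zeta$ on $\Bb^d\times\Bb^d$.
\end{assum}

With $\zeta=2$, Assumption~\ref{as:het} adds nothing to Assumption~\ref{as:smooth}. Our main result concerns two agents.

\begin{thm}[Two Agents with Bilinear Coupling]\label{thm:main}
There are absolute constants $c_1,\epsilon_1>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and $0<\epsilon\le\epsilon_1$. Agent 1 receives $g:\R^d\to\R$ and agent 2 receives $h:\R^d\to\R$. Both gradients are $(1+\epsilon^{c_1})$-Lipschitz and have norm at most $1$ at the origin. Every protocol that finds an $\epsilon$-stationary point of
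\begin{equation}\label{eq:bilinear}
\min_{x\in\Bb^d}\ \max_{y\in\Bb^d}\ g(x)+\ip xy-h(y)
\end{equation}
uses at least $(1/\epsilon)^{c_1d}$ bits. The same bound holds for the number of qubits in a quantum protocol with prior entanglement.
\end{thm}

\begin{thm}[Arbitrary Networks]\label{thm:net}
There are absolute constants $c_2,C_2,\epsilon_2>0$ such that the following holds for every connected network, every $d\ge d_0$ and every $0<\epsilon\le\epsilon_2\zeta$. Consider Problem~\eqref{eq:problem} under Assumptions~\ref{as:smooth} and~\ref{as:het}.
\begin{enumerate}
\item[(a)] Let $\Sc\subset\mathcal N$ satisfy $m/3\le|\Sc|\le2m/3$. Every protocol that finds an $\epsilon$-stationary point sends at least $(\zeta/\epsilon)^{c_2d}$ bits between $\Sc$ and its complement. This holds even if $F_i$ is strongly concave in $y$ for $i\in\Sc$ and strongly convex in $x$ for $i\notin\Sc$, with condition number at most $4$.
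\item[(b)] The tabulation protocol gives all agents the same $\epsilon$-stationary point. It is deterministic and sends at most $(\zeta/\epsilon)^{C_2d}\log(2m)+C_2d\log(1/\epsilon)$ bits on each link.
\end{enumerate}
\end{thm}

\begin{rem}[The value of collaboration]
An exact stationary point of $F_1$ is $3\zeta$-stationary for $F$, by \eqref{eq:gaplip}. Agent 1 finds it without receiving any message. By Theorem~\ref{thm:net}, improving the guarantee from $3\zeta$ to $\epsilon_2\zeta$ costs $2^{\Omega(d)}$ bits.
\end{rem}

\begin{rem}[Concavity can barely be relaxed]
If every $F_i$ is $(\epsilon/8)$-weakly concave in $y$, subtracting $\epsilon\|y\|^2/8$ gives an NCX-SCV problem and changes the gap by at most $\epsilon/2$. The local objectives constructed for Theorem~\ref{thm:net}(a) have $\zeta$-Lipschitz gradients, so they are $\zeta$-weakly concave. Hence weak concavity of size $\epsilon/\epsilon_2$ already forces exponential communication.
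\end{rem}

\begin{rem}[Strength of the coupling]
Strong interaction between the players is known to help \cite{glwm}. Suppose that $\nabla g$ and $\nabla h$ are $1$-Lipschitz and that the objective in \eqref{eq:bilinear} has a critical point in $\Bb^d\times\Bb^d$. Then $T(x)=\nabla h(-\nabla g(x))$ is nonexpansive, and the gradient at $(x,-\nabla g(x))$ has norm $\|x-T(x)\|$. Halpern's iteration \cite{lieder} therefore finds a point of $\R^{2d}$ with gradient norm at most $\epsilon$ in $\mathcal O(1/\epsilon)$ rounds. Rounding errors accumulate at most linearly, so $\mathcal O(d\log(d/\epsilon))$ bits per round suffice. By Lemma~\ref{lem:separate} and \eqref{eq:coercive}, our hard instances also have such a critical point, and all their points of small gradient are feasible. For this unconstrained task, the Lipschitz constant $1$ is thus the exact threshold between polynomial and exponential communication.
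\end{rem}

Theorem~\ref{thm:net} immediately gives the complexity in bits and a lower bound on rounds.

\begin{cor}
Let $d\ge d_0$ and $\epsilon\le\epsilon_2$, and impose only Assumption~\ref{as:smooth}.
\begin{itemize}
\item Bits: for two agents, the communication complexity of Problem~\eqref{eq:problem} is $(1/\epsilon)^{\Theta(d)}$.
\item Rounds: on any network, an algorithm that sends $b$ bits per link and direction in each round needs at least $(1/\epsilon)^{c_2d}/(2b|\mathcal L|)$ rounds, whatever its sample complexity.
\end{itemize}
\end{cor}

\section{Conclusion}\label{sec:conclusion}

We showed that two agents need $(1/\epsilon)^{\Theta(d)}$ bits to solve a smooth, constrained NCX-NCV problem. The polynomial guarantees of the NCX-SCV setting therefore cannot be extended to all smooth objectives by any combination of local computation and compression. The result is a worst-case statement, and we did not optimize its constants. In particular, $d_0$ is large and the constants in the two exponents do not match. The exact exponent remains open, as does the communication complexity of general couplings when one player has far fewer variables than the other.

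\appendix

\section{Proof of Lemmas}

Fix an integer $k\ge100$ and a number $0<\sigma\le\sigma_0$, where $\sigma_0$ is a sufficiently small absolute constant. Put $r=\sigma^4$. We use the following conventions.
\begin{itemize}
\item The letters $c,C$ denote positive absolute constants that may change between occurrences. They never depend on $k$ or $\sigma$.
\item An object is \emph{public} if it does not depend on the agents' inputs. A number is \emph{moderate} if its absolute value is at most $\sigma^{-C}$.
\item A smooth map is \emph{tame} if the map and its first two derivatives have moderate operator norms on each ball of moderate radius about the origin. Sums, products and compositions of $\mathcal O(1)$ tame maps are tame.
\end{itemize}
We also use the elementary bound $(u')^2\le2\|u''\|_\infty\,u$ for a smooth function $u\ge0$ on $\R$.

\subsection{A Hard Problem on a Graph}

Let $N+1$ be the largest power of two not exceeding $\sigma^{-k/100}$. We build a public directed graph. For each \emph{layer} $t\in\{0,\dots,N\}$ and each $i\in\{0,\dots,N\}$, take a directed path $T_{t,i}$ on seven vertices, called a \emph{track}. For $1\le t\le N$, connect layer $t-1$ to layer $t$ as follows. The last vertex of each $T_{t-1,i}$ is the root of a complete binary out-tree with leaves $0,\dots,N$. The first vertex of each $T_{t,i'}$ is the root of such an in-tree. Leaf $i'$ of the out-tree of $T_{t-1,i}$ has an edge to leaf $i$ of the in-tree of $T_{t,i'}$.

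The graph has at most $11(N+1)^3$ vertices, each incident to at most three edges. Its vertices fall into levels $0,\dots,J$, and each edge goes up one level. A \emph{line} is a directed path from level $0$ to level $J$. It is specified by one track in each layer. Two lines are vertex-disjoint exactly when their tracks differ in every layer.

A \emph{window} is a directed path on seven vertices. Its \emph{center} is the level of its fourth vertex. An \emph{exit} is a track of layer $N$, or a track of layer $0$ other than $T_{0,0}$. Exits are pairwise vertex-disjoint windows with center $J-3$ or $3$.

In the problem \Exit, agents 1 and 2 receive labels $\ell^1_\pi,\ell^2_\pi\in\mathbb Z_4$, respectively, for every window $\pi$. A window is \emph{active} if $\ell^1_\pi+\ell^2_\pi\in\{2,3\}$. It is promised that the active windows are exactly those of a \emph{main line} that starts with $T_{0,0}$, and possibly of one second line disjoint from it. The agents must name an active exit.

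\begin{lem}[Hardness of \Exit]\label{lem:exit}
Solving \Exit{} with probability $2/3$ requires at least $N^{1/3}$ bits, or qubits with prior entanglement.
\end{lem}

\begin{proof}
Suppose the agents hold sets $I_1,I_2\subseteq\{1,\dots,N\}$ with $|I_1\cap I_2|\le1$. Deciding whether the sets intersect, with error at most $1/3$, requires $\Omega(N)$ bits \cite{raz92}. Without the promise it requires $\Omega(\sqrt N)$ qubits, even with prior entanglement \cite{raz03}. The promise reduces the latter bound by at most a factor $\mathcal O(\log^2N)$. Indeed, subsample the universe at the rates $1,\frac12,\frac14,\dots$, down to about $1/N$. Disjoint sets stay disjoint, and at one of the rates a nonempty intersection becomes a singleton with constant probability. It therefore suffices to solve the promise problem with $\mathcal O(1)$ runs of a protocol for \Exit.

\emph{The lines.} Let $X_i$ be the indicator of $i\in I_1\cap I_2$. Using shared coins, draw a uniform bit $o$ and independent uniform permutations $\tau_0,\dots,\tau_N$ of $\{0,\dots,N\}$, subject to $\tau_0(0)=0$. The \emph{route} $i\to i'$ in stage $t$ is the path from the first vertex of $T_{t-1,\tau_{t-1}(i)}$ to the last vertex of $T_{t,\tau_t(i')}$. In stage $t$, select the following routes.
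\begin{itemize}
\item If $oX_t=1$, select $0\to t$ and $t\to0$.
\item Otherwise select $0\to0$, and also $i\to i$ if $X_i=1$.
\end{itemize}
The selected routes form one line if the sets are disjoint, and two disjoint lines otherwise. Call $T_{N,\tau_N(0)}$ the \emph{planted} exit.

\emph{The labels.} A track has as many vertices as a window, so each window lies within one stage $t$. The routes of that stage that contain the window all have the same origin or all have the same destination. The selected route with origin $0$ is determined by $X_t$. The selected route with origin $i\ge1$, and whether it exists, are determined by $X_i$. The same is true of destinations. Given the coins, the desired activity of a window is therefore a constant, or $X_i$, or $1-X_i$, for a known $i$.

The labels $(0,0)$ realize the constant $0$, and the labels $(\mathbf 1[i\in I_1],\mathbf 1[i\in I_2])$ realize $X_i$. Adding $2$ to the first label negates the activity. Next, the agents randomize the labels of each window with fresh shared coins. With probability $1/2$ they replace $(\ell^1,\ell^2)$ by $(1-\ell^1,-\ell^2)$, which exchanges the sums $0\leftrightarrow1$ and $2\leftrightarrow3$. Then they add $(u,-u)$ for a uniform $u\in\mathbb Z_4$. The result is uniform among the eight pairs with the given activity. None of this uses communication.

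\emph{The test.} Run the protocol and check whether it names the planted exit. If the sets are disjoint, this is the only active exit, so the probability is at least $2/3$.

Suppose instead that they intersect. For either value of $o$, the main line and the second line form a uniformly random pair of disjoint lines, the first starting with $T_{0,0}$. Hence the labels are independent of $o$. The planted exit ends the main line if $o=0$ and the second line if $o=1$. The protocol thus names it with probability at most $1/2$. A constant number of repetitions distinguishes the two cases. Finally, $N$ is large because $\sigma_0$ is small.
\end{proof}

\subsection{Embedding the Lines as Tubes}

Assign to each vertex $v$ a public point $p_v\in\Bb^k$ such that
\begin{equation}\label{eq:indep}
\Big\|\sum_v c_vp_v\Big\|\ge\sigma\max_v|c_v|\quad\text{whenever at most eight of the $c_v$ are nonzero.}
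\end{equation}
To see that such points exist, draw them independently and uniformly. The points of $\Bb^k$ within distance $\sigma$ of a subspace of dimension at most seven are covered by $(3/\sigma)^7$ balls of radius $2\sigma$. So the probability that some $p_v$ is within distance $\sigma$ of the span of seven others is at most
\[
\big(11\sigma^{-3k/100}\big)^8(3/\sigma)^7(2\sigma)^k\le C\sigma^{0.26k-7}<1,
\]
where we used $2\sigma\le\sigma^{1/2}$.

We work in $\R^{k+1}$. Let $e$ be a unit vector orthogonal to $\R^k$, and let $\Bc$ be the ball of radius $4$ about the origin. Fix three smooth functions on $\R$.
\begin{itemize}
\item $\theta$ takes values in $[0,\frac14]$, is positive exactly on $(-2,2)$, and has $\theta'>0$ on $(-2,0)$.
\item $\kappa$ is nondecreasing, with $\kappa(s)=s$ for $s\le-1$ and $\kappa(s)=0$ for $s\ge1$.
\item $\xi\ge0$ vanishes outside $[-1,1]$, and $\sum_{j\in\mathbb Z}\xi(s-j)=1$.
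\end{itemize}
The curve of a line $(v_0,\dots,v_J)$ is
\[
\gamma(s)=\kappa(s)\,e+\sum_{j=0}^J\theta(s-j)\,p_{v_j},\qquad s<J-1 .
\]
At most four terms of the sum are nonzero at a time. Hence each derivative of $\gamma$ of fixed positive order is bounded by an absolute constant. Also, $\gamma(s)=se$ for $s\le-2$, and $\|\gamma(s)\|\le\sqrt5$ for $s\ge-2$. The \emph{tube} of the line is the set of points
\begin{equation}\label{eq:coords}
w=\gamma(s)+\nu,\qquad s<J-1,\quad\nu\perp\gamma'(s),\quad\|\nu\|<3r .
\end{equation}
We write $\varrho=\|\nu\|^2/r^2$.

We cut the tubes into public \emph{cells}. A window $\pi$ with center $j$ determines $\gamma(s)$ for $|s-j|<2$, whichever line contains it. Its cell $U_\pi$ consists of the points \eqref{eq:coords} with $|s-j|<2$. Its \emph{core} $K_\pi$ is the closed subset where $|s-j|\le1$ and $\varrho\le5$. Its \emph{weight} is $\xi_\pi(s)=\xi(s-j)$.

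There is one more cell, the \emph{stem}, which is always active. Its vertices are those of $T_{0,0}$, which determine the main curve for $s<4$. The stem consists of the points \eqref{eq:coords} of that curve with $s<4$. Its core is given by $s\le3$ and $\varrho\le5$, and its weight is $\sum_{j\le2}\xi(s-j)$.

\begin{lem}[Tube Coordinates]\label{lem:tube}
For every line, $\|\gamma'\|\ge c\sigma$, the tube is open, and the representation \eqref{eq:coords} is unique. The functions $s(w)$ and $\nu(w)$ are smooth, with moderate first and second derivatives, and
\begin{equation}\label{eq:grads}
\nabla\varrho=\frac{2\nu}{r^2},\qquad\nabla s=\frac{\gamma'(s)}{D},\qquad D=\|\gamma'(s)\|^2-\ip{\nu}{\gamma''(s)}\in[c\sigma^2,C].
\end{equation}
Cells with disjoint vertex sets are disjoint.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:sep}
\|\gamma(s')-\gamma(s)\|\ge c\sigma\min\{1,s'-s\}\qquad(s<s'<J-1).
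\end{equation}
If $s'\le-1$, this follows from the $e$-coordinate. Otherwise choose $j\in\{0,\dots,J\}$ with $s'-j\in[-\frac32,-\frac12]$. The function $\theta$ is nondecreasing on $(-\infty,0]$, and $\theta'\ge c$ on $[-\frac74,-\frac12]$. So $\theta(s'-j)-\theta(s-j)\ge c\min\{1,s'-s\}$, and \eqref{eq:indep} gives \eqref{eq:sep}. In particular, $\|\gamma'\|\ge c\sigma$.

Suppose $w$ has two representations with parameters $s<s'$. By \eqref{eq:sep}, $s'-s\le Cr/\sigma$. The function $t\mapsto\ip{w-\gamma(t)}{\gamma'(t)}$ vanishes at $s$ and at $s'$. Between them its derivative is
\[
-\|\gamma'(t)\|^2+\ip{w-\gamma(t)}{\gamma''(t)}\le-c\sigma^2+C\sigma^3<0,
\]
a contradiction. The implicit function theorem, applied to the same function, gives openness, smoothness and the formula for $\nabla s$. Differentiating that formula once more gives the derivative bounds. The formula for $\nabla\varrho$ follows from $\nu\perp\gamma'$.

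Of two vertex-disjoint cells, at least one belongs to a window. Each curve point of that window has a coefficient at least $c$ on one of its vertices, namely the one whose level is nearest to $s$. Curve points of the other cell have coefficient zero on that vertex. By \eqref{eq:indep}, the two arcs are at distance at least $c\sigma>6r$.
\end{proof}

Each window shares a vertex with $\mathcal O(1)$ others. We can therefore fix a public coloring of the windows, with an absolute number of colors, in which cells of the same color are disjoint.

A \emph{profile} $\Xi$ is a scalar- or vector-valued expression in $s$, $\nu$, $\gamma'(s)$ and possibly further variables. We require it to be tame in these arguments, periodic in the argument $s$ with period $5$, and zero for $\varrho\ge5$. For each cell, put $\Xi_\pi=\xi_\pi(s)\,\Xi$ on $U_\pi$ and $\Xi_\pi=0$ elsewhere. This function is smooth because it vanishes outside the closed set $K_\pi\subset U_\pi$. Define
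\[
[\Xi]=\sum_{\pi\text{ active}}\Xi_\pi ,
\]
where the sum includes the stem. By Lemma~\ref{lem:tube} and the coloring, $[\Xi]$ is tame, with bounds that do not depend on the labels.

A point is \emph{terminal} if it lies in the cell of an active exit.

\begin{lem}[Local Form]\label{lem:local}
If $w\in\Bc$ is not terminal, then one of the following holds.
\begin{enumerate}
\item[(I)] Every $[\Xi]$ vanishes near $w$, and $\gap(e,w)\ge r^2/8$.
\item[(II)] The point $w$ lies in the tube of an active line, and $[\Xi]=\Xi$ near $w$ in the coordinates of that tube.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose $w$ lies in no active core. Then $[\Xi]$ vanishes near $w$. The core of the stem contains all points within distance $r$ of $-4e$. Hence
\[
\gap(e,w)=\ip ew+4\ge\|w+4e\|^2/8\ge r^2/8 .
\]
Now suppose $w$ lies in an active core. The cells of the other line, if there is one, do not meet the cell containing $w$. The active weights sum to one for $s\le J-3$ on the main line, and for $3\le s\le J-3$ on the second line. Since $w$ is not terminal, it has $s\le J-5$, and also $s\ge5$ if it is on the second line. This gives (II).
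\end{proof}

\subsection{A Vector Field with Solutions Only at the Exits}

The next lemma describes a push forward along the axis of a tube, a pull toward the axis farther out, and a push backward in the outer shell. We use it twice.

\begin{lem}[No Solution Inside a Tube]\label{lem:force}
Let $w\in\Bc$ have the form \eqref{eq:coords}. Let $V=e+a\nu+b\gamma'(s)$ with $a\ge0$, and let $K\ge1$. Suppose that
\[
b\le-1/r\ \text{ if }\varrho\le1,\qquad a\ge2/r\ \text{ if }1<\varrho\le3,\qquad b\ge a^2/K\ \text{ if }\varrho>3 .
\]
Then $\gap(V,w)\ge r^3/(8K)$.
\end{lem}

\begin{proof}
We first show that $\|V\|\ge r/K$. If $\varrho\le3$, one of the orthogonal vectors $a\nu$ and $b\gamma'$ has norm at least $2$, so $\|V\|\ge1$. Let $\varrho>3$ and suppose that $\|V\|<r/K$. Since $\ip{V}{\gamma'}=\kappa'+b\|\gamma'\|^2$ and $\kappa'\ge0$, we get $0\le b\le\|V\|/\|\gamma'\|\le\sigma^2/K$. Then $a\le\sigma$, so $\|V\|\ge1-3r\sigma-C\sigma^2>\frac12$. This is a contradiction.

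It remains to show that $\gap(V,w)=\ip Vw+4\|V\|$ is at least $r^2\|V\|/8$. This is clear if $\|w\|\le3$. Otherwise $s<-2$, so $w=se+\nu$ and $V=(1+b)e+a\nu$. Thus $\ip Vw\ge(1+b)s$. If $\varrho\le1$, this is nonnegative. If $\varrho>1$, then $|s|\le\sqrt{16-r^2}\le4-r^2/8$, and the claim follows from $|1+b|\le\|V\|$.
\end{proof}

Fix smooth functions $\chi_1,\chi_2,\omega:\R\to[0,1]$ as follows.
\begin{itemize}
\item $\chi_1$ is nonincreasing, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$.
\item $\chi_2$ vanishes outside $[2,5]$, equals $1$ on $[3,4]$, and is nonincreasing on $[3,\infty)$.
\item $\omega$ equals $1$ on $(-\infty,3]$ and vanishes on $[4,\infty)$.
\end{itemize}
Note that $\omega\le\chi_2$ on $[3,\infty)$. Define the tame vector field
\[
G=e+\Big[\tfrac2r\,\omega(\varrho)\,\nu+\tfrac1r\big(\chi_2(\varrho)-\chi_1(\varrho)\big)\gamma'(s)\Big].
\]
Lemma~\ref{lem:local}, together with Lemma~\ref{lem:force} for $K=4/r$, gives
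\begin{equation}\label{eq:G}
\gap(G(x),x)\ge\delta_0:=r^4/32\qquad\text{for every nonterminal }x\in\Bc .
\end{equation}

\subsection{The Endless Staircase}

In this subsection $x\in\Bc$ is a minimizing variable and $y\in\Bc$ is a maximizing variable.

\begin{lem}[Staircase]\label{lem:stair}
There are public tame functions $S_0(\phi;x,y)$ and $S_1(\phi)$, both $5$-periodic in $\phi\in\R$, and a moderate number $K_0$ with the following property. The function
\[
S(\phi;x,y)=S_0(\phi;x,y)+S_1(\phi)\ip{G(x)}{x-y}
\]
is nonpositive on $\R\times\Bc\times\Bc$. For all $\phi$, all $y\in\Bc$ and all nonterminal $x\in\Bc$,
\begin{equation}\label{eq:stair}
\partial_\phi S(\phi;x,y)\ge1-K_0\gap_{S(\phi;\cdot)}(x,y).
\end{equation}
\end{lem}

\begin{proof}
Let $M\ge1$ be a public moderate bound on $G$ and its Jacobian $G'$ over $\Bc$. For $t\in[0,M]$, define $H_t$ by \eqref{eq:H} and put $\Gamma_t=\gap_{H_t}(x,y)$. We have
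\[
\nabla_xH_t=G(x)+G'(x)^\top(x-y)+2t(x-y),\qquad-\nabla_yH_t=G(x)+2t(x-y).
\]
In particular, $\Gamma_t\le CM$. Moreover,
\begin{equation}\label{eq:three}
H_0\ge-\Gamma_0,\qquad H_M\le\Gamma_M,\qquad17M\|x-y\|\ge\delta_0-\Gamma_t .
\end{equation}
The first inequality comes from the deviation $y'=x$. The second comes from the deviation $x'=y$, because $\ip{\nabla_xH_M}{x-y}\ge H_M$. For the third, apply \eqref{eq:gaplip} to compare the $y$-block of $\Gamma_t$ with $\gap(G(x),x)$, and use \eqref{eq:G}.

Fix three functions of period $5$, described on $[0,5)$.
\begin{itemize}
\item $\alpha$ is smooth and vanishes near the multiples of $5$. It is nondecreasing on $[0,1]$, equal to $1$ on $[1,4]$, and nonincreasing on $[4,5)$.
\item $\beta$ is smooth and nondecreasing on $[0,5)$. It equals $0$ on $[0,1]$ and $1$ on $[4,5)$, and $\beta'>0$ on $[2,3]$. Its jumps occur where $\alpha$ vanishes identically.
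\item $\lambda$ is smooth, with $\lambda'=1$ on $[0,2]\cup[3,5)$.
\end{itemize}
For a number $\eta\in(0,1]$ chosen below, let $\widetilde S=\alpha(\phi)H_{M\beta(\phi)}+\eta\lambda(\phi)$. Its gap in $(x,y)$ is $\widetilde\Gamma=\alpha\Gamma_{M\beta}$, and
\[
\partial_\phi\widetilde S=\alpha'H_{M\beta}+\alpha M\beta'\|x-y\|^2+\eta\lambda' .
\]
Where $\alpha'>0$ we have $\beta=0$, and where $\alpha'<0$ we have $\beta=1$. By \eqref{eq:three} and $(\alpha')^2\le C\alpha$,
\[
\alpha'H_{M\beta}\ge-|\alpha'|\,\Gamma_{M\beta}\ge-C\big(M\widetilde\Gamma\big)^{1/2}.
\]
Suppose that $\widetilde\Gamma\le\delta_0/2$. The second term of $\partial_\phi\widetilde S$ is always nonnegative. For $\phi\in[2,3]$ it is at least $c\delta_0^2/M$, by the last inequality in \eqref{eq:three}. Take $\eta$ to be a small absolute multiple of $\delta_0^2/M$. Then the last two terms sum to at least $\eta$ for every $\phi$. Consequently, $\partial_\phi\widetilde S\ge\eta/2$ whenever $\widetilde\Gamma\le\sigma^{C}$, for a suitable $C$.

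Let $S$ be $2\widetilde S/\eta$ minus a public moderate constant that makes it nonpositive. It has the stated form. Its slope $\partial_\phi S$ is at least $1$ when its gap is at most $\sigma^C$, and the slope is moderate everywhere. This gives \eqref{eq:stair} with a moderate $K_0$.
\end{proof}

\subsection{The Hard Objective}

Put $\Omega(\varrho)=\int_\varrho^\infty\omega$, and consider the profile
\[
\Xi=-W\,\Omega(\varrho)+r^{-2}\Big(\chi_1(\varrho)\,S(-s;x,y)+\chi_2(\varrho)\,S(s;x,y)\Big).
\]
Choose the public moderate number $W$ so large that $\partial_\varrho\Xi\ge1$ whenever $\varrho\le3$ and $x,y\in\Bc$. Define
\begin{equation}\label{eq:f}
f(w,x,y)=\ip ew+[\Xi],
\end{equation}
where the tube coordinates are those of $w$. The minimizing player controls $(w,x)\in\Bc\times\Bc$, and the maximizing player controls $y\in\Bc$.

\begin{lem}[Stationary Points Reveal an Exit]\label{lem:hard}
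There is $\delta_1=\sigma^C$ such that $\gap_f(w,x,y)\le\delta_1$ implies that $w$ or $x$ is terminal.
\end{lem}

\begin{proof}
Suppose that neither point is terminal and that the gap is at most $\delta_1$. Case (I) of Lemma~\ref{lem:local} is impossible once $\delta_1<r^2/8$. In case (II), \eqref{eq:grads} gives
\[
\nabla_wf=e+a\nu+b\gamma'(s),\qquad a=2r^{-2}\,\partial_\varrho\Xi,\qquad b=\partial_s\Xi/D .
\]
We check the hypotheses of Lemma~\ref{lem:force}.

If $\varrho\le3$, then $a\ge2/r$ by the choice of $W$.

If $\varrho\le1$, the $(x,y)$-block of $\gap_f$ equals $r^{-2}\gap_{S(-s;\cdot)}(x,y)$. By \eqref{eq:stair}, $\partial_s\Xi\le-r^{-2}+K_0\delta_1$. Hence $b\le-1/r$, provided that $K_0\delta_1\le1$.

If $\varrho>3$, then $\partial_\varrho\Xi=W\omega+r^{-2}\chi_2'S$. This is nonnegative because $\chi_2'\le0$ and $S\le0$. Since $\omega^2\le\chi_2$ and $(\chi_2')^2\le C\chi_2$, we also have $a^2\le K\chi_2$ for a moderate $K\ge1$. The $(x,y)$-block of $\gap_f$ now equals $r^{-2}\chi_2\gap_{S(s;\cdot)}(x,y)$. Multiplying \eqref{eq:stair} by $r^{-2}\chi_2$ gives $\partial_s\Xi\ge r^{-2}\chi_2-K_0\delta_1$. Therefore
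\[
b+K_0\delta_1/D\ge\chi_2\ge a^2/K .
\]

In each case, $\nabla_wf$ is within $CK_0\delta_1/\sigma^2$ of a vector to which Lemma~\ref{lem:force} applies. By \eqref{eq:gaplip},
\[
\delta_1\ge\gap(\nabla_wf,w)\ge\frac{r^3}{8K}-\frac{CK_0\delta_1}{\sigma^2}.
\]
The numbers $K$ and $K_0$ do not depend on $\delta_1$. So this inequality fails when $\delta_1$ is a sufficiently large fixed power of $\sigma$.
\end{proof}

\subsection{Sharing the Objective between the Agents}

Neither agent knows $f$. We now replace it by a sum of two functions, each known to one agent.

\begin{lem}[Additive Form]\label{lem:add}
There are an absolute constant $q$, a public ball $\Bc'\subset\R^q$ of moderate radius about the origin, a number $\delta_2=\sigma^C$, and tame functions $f_1,f_2$ of $(w,x,v,y,u)$ with the following properties. The function $f_i$ depends only on the labels of agent $i$. If $(w,x,v)\in\Bc\times\Bc\times\Bc'$ minimizes and $(y,u)\in\Bc\times\Bc'$ maximizes, then $\gap_{f_1+f_2}\le\delta_2$ implies that $w$ or $x$ is terminal.
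\end{lem}

\begin{proof}
Write $z=(w,x,y)$. Say that a function of $z$ \emph{splits} if it equals $\ip{A(z)}{B(z)}$, where $A$ and $B$ are tame maps with an absolute number of coordinates, $A$ is known to agent 1, and $B$ is known to agent 2. Public tame functions split. Sums and products of two split functions split, by concatenation and by tensor products.

Consider a function $E=\sum_{\pi\text{ active window}}E_\pi$, where the $E_\pi$ are public, uniformly tame, and zero unless $w\in K_\pi$. We claim that $E$ splits. For a window $\pi$ with center $j$, let $\psi_\pi(w)$ be a product of fixed cutoffs in $s-j$ and $\varrho$ that equals $1$ on $K_\pi$. Choose it to vanish when $|s-j|\ge\frac32$ or $\varrho\ge6$, and extend it by zero outside $U_\pi$. For each color class $\mathcal C$ and each $\ell\in\mathbb Z_4$, put
\[
A_{\mathcal C,\ell}=\sum_{\pi\in\mathcal C:\ \ell^1_\pi=\ell}E_\pi,\qquad
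B_{\mathcal C,\ell}=\sum_{\pi\in\mathcal C:\ \ell+\ell^2_\pi\in\{2,3\}}\psi_\pi .
\]
Cells of one color are disjoint, so these functions are tame. For $\pi,\pi'\in\mathcal C$, the product $E_\pi\psi_{\pi'}$ equals $E_\pi$ if $\pi=\pi'$ and is zero otherwise. Hence $\sum_{\mathcal C,\ell}A_{\mathcal C,\ell}B_{\mathcal C,\ell}=E$, which proves the claim. The same argument works with $x$ in place of $w$.

The stem is public, so it follows that $\ip{G(x)}{x-y}$ splits. By the form of $S$ in Lemma~\ref{lem:stair},
\[
f=\ip ew+[\Xi^0]+[\Xi^1]\,\ip{G(x)}{x-y}
\]
for two public profiles $\Xi^0,\Xi^1$. Hence $f$ splits, say $f=\ip AB$ with $q$ coordinates.

Let the radius of $\Bc'$ exceed by one a public bound on $\|A\|$ and $\|B\|$ over $\Bc^3$. Define
\[
f_1=\ip{v}{A(z)}-\ip uv,\qquad f_2=\ip{u}{B(z)} .
\]
Suppose that $\gap_{f_1+f_2}\le\delta_2$, and put $\tilde u=u-A(z)$ and $\tilde v=v-B(z)$. The $v$- and $u$-blocks of $V_{f_1+f_2}$ are $-\tilde u$ and $\tilde v$. Use the feasible deviations $v'=B(z)+\tilde u/\|\tilde u\|$ and $u'=A(z)-\tilde v/\|\tilde v\|$, with $0/0=0$. They give
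\[
\delta_2\ge\ip{-\tilde u}{v-v'}+\ip{\tilde v}{u-u'}=\|\tilde u\|+\|\tilde v\| .
\]
Moreover, $\nabla_z(f_1+f_2)-\nabla f=A'(z)^\top\tilde v+B'(z)^\top\tilde u$. By \eqref{eq:gaplip}, $\gap_f(z)\le\sigma^{-C}\delta_2$. Choose $\delta_2$ so that this is at most $\delta_1$, and apply Lemma~\ref{lem:hard}.
\end{proof}

\subsection{Making the Coupling Bilinear}

In this subsection, $x\in\R^{d_1}$ and $y\in\R^{d_2}$ stand for all the variables of the two players. Let $R,L\ge1$. Let $\Uc\subset\R^{d_1}$ and $\Vc\subset\R^{d_2}$ be compact convex sets that contain the origin and lie within distance $R$ of it. Let $f_1,f_2$ have gradients that are $L$-Lipschitz and of norm at most $L$ on all of $\R^{d_1+d_2}$. For $P\ge L$, define
\[
\Phi=f_1(x,y')+f_2(x',y)+\tfrac P2\|y'-y\|^2-\tfrac P2\|x'-x\|^2+P\dist(x,\Uc)^2-P\dist(y,\Vc)^2 .
\]
The minimizing player controls $X=(x,y')$ and the maximizing player controls $Y=(x',-y)$. Each ranges over the ball of radius $7R$ in $\R^{d_1+d_2}$. Write $\bar x=\Pi_\Uc x$ and $\bar y=\Pi_\Vc y$.

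\begin{lem}[Separation]\label{lem:separate}
We have $\Phi=g(X)+P\ip XY-h(Y)$, where $g$ does not depend on $f_2$ and $h$ does not depend on $f_1$. The gradients of $g$ and $h$ are $(P+L)$-Lipschitz and have norm at most $L$ at the origin. If $\gap_\Phi(X,Y)\le\delta\le1$, then $\|\nabla\Phi(X,Y)\|\le\delta$ and, on $\Uc\times\Vc$,
\[
\gap_{f_1+f_2}(\bar x,\bar y)\le3R\,(2\delta+10L^2/P).
\]
\end{lem}

\begin{proof}
Expanding the squares gives
\begin{align*}
g&=f_1(x,y')+\tfrac P2\|y'\|^2-\tfrac P2\|x\|^2+P\dist(x,\Uc)^2,\\
h&=-f_2(x',y)+\tfrac P2\|x'\|^2-\tfrac P2\|y\|^2+P\dist(y,\Vc)^2 .
\end{align*}
The gradient of $g-f_1$ is $P(x-2\bar x,\,y')$. It vanishes at the origin. It is $P$-Lipschitz because the reflection $2\Pi_\Uc-I$ is nonexpansive. The same reasoning applies to $h$.

The sign change in $Y$ is an isometry of the domain, so we may compute in the coordinates $Z=(x,y',x',y)$. The blocks of $V=V_\Phi(Z)$ are
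\begin{align*}
V_x&=\nabla_xf_1(x,y')+P(x'-x)+2P(x-\bar x),&V_{y'}&=\nabla_yf_1(x,y')+P(y'-y),\\
V_y&=-\nabla_yf_2(x',y)+P(y'-y)+2P(y-\bar y),&V_{x'}&=-\nabla_xf_2(x',y)+P(x'-x).
\end{align*}
Consequently, for every $Z$,
\begin{equation}\label{eq:coercive}
\ip VZ\ge P\|Z\|^2-\big(2\sqrt2PR+\sqrt2L\big)\|Z\|\ge P\|Z\|\,\big(\|Z\|-5R\big).
\end{equation}
Suppose that the gap is at most $\delta\le1$. The deviation to the origin shows that $\|Z\|\le6R$. Every unit step from $Z$ is then feasible, so $\|V\|\le\delta$.

The formulas for $V_{y'}$ and $V_{x'}$ give $\|y'-y\|,\|x'-x\|\le2L/P$. The other two formulas then give $\|x-\bar x\|,\|y-\bar y\|\le2L/P$. Thus $(x,y')$ and $(x',y)$ are both within $5L/P$ of $\bar z=(\bar x,\bar y)$. With $n=2P(x-\bar x,\,y-\bar y)$, we have
\[
(V_x-V_{x'},\ V_y-V_{y'})=V_{f_1}(x,y')+V_{f_2}(x',y)+n .
\]
Hence $\|V_{f_1+f_2}(\bar z)+n\|\le2\delta+10L^2/P$. By the projection inequality, $\ip{n}{\bar z-z'}\ge0$ for all $z'\in\Uc\times\Vc$. This set has diameter at most $3R$, and the bound follows.
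\end{proof}

\section{Proof for Theorem~\ref{thm:main} and Theorem~\ref{thm:net}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor(d-2q)/3\rfloor-1$. Choose $d_0$ so that $k\ge\max\{100,d/4\}$ for all $d\ge d_0$. We fix $\sigma$ below.

\emph{The inputs.} Given an instance of \Exit, the agents form $f_1$ and $f_2$ as in Lemma~\ref{lem:add}. These functions have $3(k+1)+2q\le d$ variables. Add dummy minimizing coordinates, constrained to zero, to make the total exactly $d$. Let $\Uc$ and $\Vc$ be the two players' domains, and let $R\ge1$ be a public moderate bound on their radii. Multiply both functions by the cutoff $\chi_1(\|\cdot\|^2/(4R^2))$. This leaves them unchanged near $\Uc\times\Vc$. They now satisfy the hypotheses of Lemma~\ref{lem:separate} with a public moderate $L$. Set
\[
\delta=\frac{\delta_2}{12R},\qquad P=\frac{60RL^2}{\sigma\delta_2},
\]
so that $3R(2\delta+10L^2/P)\le\delta_2$ and $L/P\le\sigma$.

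Rescale $\Phi$ to $\widehat\Phi(X,Y)=\Phi(7RX,7RY)/(49R^2P)$. This objective has the form \eqref{eq:bilinear} on unit balls. Each agent knows its own part. The gradients of both parts are $(1+\sigma)$-Lipschitz and have norm at most $1$ at the origin. The rescaling divides gaps by $49R^2P$.

There is an absolute constant $C_*$ with $\sigma^{C_*}\le\delta/(49R^2P)$ for all $k\ge100$ and $\sigma\le\sigma_0$. Put $\epsilon_1=\sigma_0^{C_*}$, $\sigma=\epsilon^{1/C_*}$ and $c_1=1/(1600C_*)$. Then $\sigma\le\epsilon^{c_1}$, so the inputs are admissible.

\emph{Decoding.} Run the given protocol on $\widehat\Phi$, and suppose that it returns an $\epsilon$-stationary point. The agent holding this point undoes the scaling and projects as in Lemma~\ref{lem:separate}. The result is $\delta_2$-stationary for $f_1+f_2$. By Lemma~\ref{lem:add}, its block $w$ or its block $x$ lies in the cell of an active exit. The cells of the exits are public and pairwise disjoint, so this leaves at most two candidate exits. The agents exchange the names and labels of the candidates, using $\mathcal O(\log N)$ bits, and output an active one.

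\emph{The bound.} By Lemma~\ref{lem:exit}, the given protocol uses at least $N^{1/3}-\mathcal O(\log N)$ bits or qubits. Since $N\ge\sigma^{-k/100}/4$ and $\sigma_0$ is small, this is at least $\sigma^{-k/400}\ge(1/\epsilon)^{c_1d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
(a) Let $g,h$ be inputs as in Theorem~\ref{thm:main} for the accuracy $60\epsilon/\zeta$. Put
\[
F^{(1)}=g(x)+\tfrac12\ip xy-\tfrac12\|x\|^2-\tfrac12\|y\|^2,\qquad
F^{(2)}=-h(y)+\tfrac12\ip xy+\tfrac12\|x\|^2+\tfrac12\|y\|^2 .
\]
On the domain, both gradients are $\frac72$-Lipschitz and have norm at most $6$. The first function is $1$-strongly concave in $y$, and the second is $1$-strongly convex in $x$. Set
\[
F_i=\frac{\zeta m}{60|\Sc|}\,F^{(1)}\quad(i\in\Sc),\qquad
F_i=\frac{\zeta m}{60(m-|\Sc|)}\,F^{(2)}\quad(i\notin\Sc).
\]
The prefactors are at most $\zeta/20$, so Assumptions~\ref{as:smooth} and~\ref{as:het} hold. The average $F$ is $\zeta/60$ times the objective in \eqref{eq:bilinear}.

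The holder of $g$ can simulate all agents in $\Sc$, and the holder of $h$ can simulate the others. Only the bits that cross the cut need to be sent. By Theorem~\ref{thm:main}, there are at least $(\zeta/(60\epsilon))^{c_1d}$ of them. For $\epsilon_2\le\min\{\epsilon_1/60,\,60^{-2}\}$, this is at least $(\zeta/\epsilon)^{c_1d/2}$.

(b) By Assumption~\ref{as:het}, each entry of an agent's table is within $\zeta/\Delta+1$ of the corresponding entry of agent 1. So the residue modulo $Q$ determines each sum. Agent 1 thus knows $\nabla(F-F_1)$ at every net point up to an error of $\sqrt{2d}\,\Delta/2\le\epsilon/24$. This map is $\zeta$-Lipschitz, so agent 1 knows $\nabla F$ everywhere up to $\epsilon/12$. The domain has diameter less than $3$, so by \eqref{eq:gaplip} it knows $\gap_F$ up to $\epsilon/4$.

An exact stationary point has estimated gap at most $\epsilon/4$, so the selection in Step 3 is possible. The selected point has true gap at most $\epsilon/2$. By \eqref{eq:gaplip} and Assumption~\ref{as:smooth}, $\gap_F$ is $4$-Lipschitz. The broadcast point is therefore $\epsilon$-stationary.

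The net can be chosen with at most $(C\zeta/\epsilon)^{2d}$ points, and each point costs $2d\lceil\log_2Q\rceil$ bits on a tree link. The broadcast names a point of a fixed $(\epsilon/8)$-net, which costs $\mathcal O(d\log(1/\epsilon))$ bits. Adding these costs gives the stated bound.
\end{proof}

\end{document}
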